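# Log-density estimates and the relative entropy order of a modified tamed scheme with jump noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taming with a cut-off stabilizes the Euler scheme for superlinear drifts, and for Brownian noise it does so without loss of order. We study such a scheme, with random batches, when the drift has degree $1+r$ and the noise is a symmetric pure-jump Lévy process with $\alpha$-stable-like small jumps. We first prove that the $k$-th derivative of the logarithmic numerical density is bounded pointwise by $C_k(t^{-1}+1+|x|^r)^{k/\alpha}$, uniformly in the step size $h$, in time and in the initial law. This answers the jump case of a question of Ju, Li and Wang. We then determine how the relative entropy error depends on the tail index $p$ of the noise. For exact drifts, put $m=1+r+r/\alpha$. If $p>2m$, as for tempered stable noise, the error is $O(h^2)$ uniformly in time. If $p\le 2m$, its worst-case order is exactly $p/m$. No log-Sobolev inequality, gradient structure or one-sided Lipschitz condition is assumed.

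## 1 Introduction

Stochastic differential equations (SDEs) with jumps describe systems subject to sudden shocks, and they appear in statistical physics, finance and sampling. The restoring force in these models often grows faster than linearly. The explicit Euler scheme is then unstable, and a standard remedy is to tame the drift [13, 22]. Classical taming perturbs the drift everywhere, which can lower the order of the scheme.

Ju, Li and Wang [14] avoid this loss by inserting a cut-off, so that the taming acts only far from the origin. For Langevin dynamics with Brownian noise and random batches, they prove a uniform-in-time relative entropy bound of order $h^{2-\epsilon}$. They suggest extending the method to Lévy noise. They also pose the problem of bounding the higher derivatives of the logarithmic numerical density pointwise, for non-Lipschitz coefficients, degenerate noise or jump processes.

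We address both questions for the equation
$$dX_t=b(X_t)\,dt+dL_t\qquad\text{in }\mathbb R^d. \tag{1.1}$$
The drift is dissipative and has degree $1+r$. The pure-jump Lévy process $L$ has small jumps of index $\alpha\in(0,2)$ and tails of index $p\in(0,\infty]$. Let $T_n=nh$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Write $\rho_t$ for the law of $X_t$ and $\bar\rho_n$ for the law of the $n$-th iterate of the modified tamed scheme. Our first result, Theorem 3.1, states that for every initial law
$$|\nabla^k\log\bar\rho_n(x)|\le C_k\big(T_n^{-1}+\langle x\rangle^r\big)^{k/\alpha},\qquad k\ge1 . \tag{1.2}$$
The same bound holds for $\rho_t$. It has no Brownian analogue, since a Gaussian centered far away violates it.

The Brownian proofs of entropy bounds do not carry over to (1.1). The entropy dissipation no longer controls a full gradient, and Girsanov's theorem cannot change the drift. We use (1.2) in place of these tools. For exact drifts, Theorem 4.1 gives
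$$\sup_n\mathcal H(\bar\rho_n|\rho_{T_n})\le Ch^\gamma\quad\text{if }\gamma\le2\text{ and }\gamma<\frac pm,\qquad m=1+r+\frac r\alpha . \tag{1.3}$$
Random batches are covered with an explicit $m$ that may be larger. Theorem 5.1 shows that (1.3) fails in general for every $\gamma>p/m$. Thus the cut-off preserves the order for light enough tails, and the threshold is $p=2m$.

The exponent $m$ has a simple origin. At distance $R$ from the origin, the drift acts on the time scale $R^{-r}$. During this time the noise spreads the mass over a length $R^{-r/\alpha}$, while the Euler method misplaces it by $hR^{1+r}$. The two lengths agree when $R=h^{-1/m}$, and jumps of this size occur at rate $h^{p/m}$.

**Related work.** For Brownian noise and Lipschitz coefficients, second-order entropy bounds are proved in [21, 17, 18]. The paper [18] bounds the first two derivatives of the logarithmic numerical density in integrated form. Superlinear drifts are treated in [14, 19, 20], and an implicit scheme in [16].

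For Lévy noise, strong convergence of tamed schemes is established in [9, 10]. Aryasova, Kulyk and Pavlyukevich [1] obtain strong rates for a splitting scheme under heavy tails. They observe that a scheme which adds the noise increment last has heavier tails than the solution, and Proposition 5.1 turns this observation into an entropy lower bound. For stable noise and drifts of at most linear growth, density errors on finite time intervals are studied in [15, 11], and invariant measures in Wasserstein distance in [7]. Menozzi and Zhang [5] bound the first logarithmic derivative of the exact heat kernel in the starting point, also for drifts of at most linear growth. We know of no earlier version of (1.2) or (1.3) for jump noise with superlinear drift.

The proof of (1.2) uses a nonlinear maximum principle in the spirit of Constantin and Vicol [8], applied here to the ratio $\nabla^kf/f$. Splitting off a finite absolutely continuous part of the Lévy measure is a familiar device; see [6]. Weighting a functional by a Lyapunov function, and closing the estimate with a local Poincaré inequality, follows Bakry, Cattiaux and Guillin [2].

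Section 2 defines the scheme. Section 3 proves the pointwise estimates, Section 4 the entropy bound, and Section 5 the lower bounds. Section 6 discusses what remains open. Two technical proofs are placed in the Appendix.

## 2 The modified tamed scheme

We write $|\cdot|$ for the Euclidean norm of a tensor and $B_K$ for the ball of radius $K$ about the origin. We identify laws with their densities. We fix a smooth radial function $0\le\chi\le1$ that equals $1$ on $B_{1/2}$ and vanishes outside $B_1$. The constants $c,C>0$ may depend on the dimension and on the data, but never on $h$, the time or the batches. The step size $h$ is always taken small enough.

**Assumption 2.1.** The Lévy process $L$ has generator
$$\mathcal Af(x)=\mathrm{p.v.}\!\int\big(f(x+z)-f(x)\big)\nu(z)\,dz,$$
where $\nu$ is even, positive and smooth away from the origin, and the following hold.

(a) For some $\alpha\in(0,2)$, $\nu(z)\asymp|z|^{-d-\alpha}$ on $|z|\le1$. Moreover, $|\nabla^k\nu(z)|\le C_k(|z|\wedge1)^{-k}\nu(z)$ for all $z\ne0$ and $k\ge1$.

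(b) Either $\nu(z)\asymp|z|^{-d-p}$ on $|z|\ge1$ for some $p\in(0,\infty)$, or $\nu\mathbf 1_{\{|z|\ge1\}}$ has moments of all orders. In the second case we set $p=\infty$.

Examples are the stable density $|z|^{-d-\alpha}$, with $p=\alpha$, and the tempered stable density $|z|^{-d-\alpha}e^{-|z|}$, with $p=\infty$. The density $|z|^{-d-\alpha}\langle z\rangle^{\alpha-p}$ realizes any finite $p$. On $|z|\ge1$ the function $\nu$ is integrable and $\nabla\log\nu$ is bounded, so $\nu$ is bounded there. Hence $\mathcal Af$ is defined for $f\in C^2\cap L^1$. We denote by $S_u$ the convolution with the law of $L_u$.

We allow a random approximation $b^\xi$ of the drift, with $\mathbb E_\xi b^\xi=b$.

**Assumption 2.2.** There is $r\ge0$ such that the following hold.

(a) Uniformly in $\xi$, $|b^\xi(x)|\le C\langle x\rangle^{1+r}$ and $|\nabla^kb^\xi(x)|\le C_k\langle x\rangle^r$ for all $k\ge1$.

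(b) The mean drift satisfies $x\cdot b(x)\le C-c|x|^{2+r}$.

The double-well drift $b(x)=x-|x|^2x$ is an example, with $r=2$. The generator of (1.1) is $\mathcal L=b\cdot\nabla+\mathcal A$. Its solution does not explode, by Lemma 4.1(a) below.

Let $\psi$ be the cut-off function of [14]. It is smooth and nondecreasing, vanishes on $[0,1]$, and satisfies $\psi(s)=s$ for $s\ge2$. Fix $\theta\in[2/3,1)$. With i.i.d. batches $\xi_n$, independent of $L$ and $\bar X_0$, the scheme is
$$\bar X_{n+1}=\bar X_n+h\,b^{\xi_n,h}(\bar X_n)+L_{T_{n+1}}-L_{T_n},\qquad b^{\xi,h}=\tau_hb^\xi,\quad\tau_h(x)=\frac1{1+\psi(h^\theta\langle x\rangle^r)}. \tag{2.1}$$
In [14] the argument of $\psi$ involves $|b^\xi|$. We use a power of $\langle x\rangle$, as in [22], for two reasons. The tamed drift keeps linear growth, which brings the chain back after a very large jump. Also, $\tau_h$ does not depend on the batch, so only the mean drift has to be dissipative. For $r=0$, (2.1) is the usual Euler scheme.

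Put $a_h=\langle x\rangle^r\tau_h$. Since $1+\psi(s)\asymp1+s$ and $s^k|\psi^{(k)}(s)|\le C_k(1+s)$, we have
$$a_h\asymp\langle x\rangle^r\wedge h^{-\theta},\qquad|\nabla^k\tau_h|\le C_k\langle x\rangle^{-k}\tau_h,\qquad|\nabla^ka_h|\le C_k\langle x\rangle^{-k}a_h. \tag{2.2}$$
We call a family of smooth maps $F:\mathbb R^d\to\mathbb R^d$ *admissible* if, with common constants,
$$|F(x)-x|\le Cha_h(x)\langle x\rangle,\qquad|\nabla^k(F-\mathrm{id})|\le C_kha_h\quad(k\ge1).$$
By (2.2), the maps $\mathrm{id}+hb^{\xi,h}$ are admissible. We write $F_\#f=(f\circ F^{-1})\det\nabla F^{-1}$ for the push-forward.

**Lemma 2.1.** *An admissible map $F$ is a diffeomorphism, $\langle F(x)\rangle\asymp\langle x\rangle$, and $F^{-1}$ is admissible. If $f>0$ is smooth, $g=F_\#f$ and $y=F(x)$, then*
$$\frac{|\nabla^kg|}{g}(y)\le\frac{|\nabla^kf|}{f}(x)+C_kha_h(y)\sum_{j=0}^k\frac{|\nabla^jf|}{f}(x).$$

*Proof.* Since $ha_h\le Ch^{1-\theta}$, we have $|\nabla F-I|\le1/2$ and $|F(x)-x|\le\langle x\rangle/2$. This proves the first two claims and gives $a_h\circ F\asymp a_h$. Repeated differentiation of $F\circ G=\mathrm{id}$ shows that $G=F^{-1}$ is admissible.

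Now differentiate $(f\circ G)\det\nabla G$ exactly $k$ times. One term is $(\nabla^kf\circ G)[\nabla G,\dots,\nabla G]\det\nabla G$, where $\nabla G=I+O(ha_h)$. Every other term contains a derivative of $G$ of order at least two, which is $O(ha_h)$. ∎

**Remark 2.1.** The original taming in [14] is $\Pi(b^\xi)$, where $\Pi(z)=z/(1+\psi(h^{\theta'}|z|))$ and $0<\theta'\le1/2$. One has $|\nabla^j\Pi(z)|\le C_jh^{-\theta'}(h^{-\theta'}+|z|)^{-j}$. Suppose in addition that $|\nabla^kb^\xi|\le C_k(1+|b^\xi|)$ for all $k$, a condition imposed in [14] for $k=1$. The chain rule then shows that $\mathrm{id}+h\Pi(b^\xi)$ is admissible. So the results of Section 3 also hold for that scheme.

## 3 Pointwise estimates for the logarithmic numerical density

We call a positive smooth probability density $f$ *regular* if $|\nabla^kf|/f$ is bounded for every $k$. A regular density is bounded, since it is integrable and $\log f$ is Lipschitz. Regularity is preserved by convolution with a probability measure and, by Lemma 2.1, under admissible maps. Any law convolved with a normalized multiple of $e^{-\langle x/\epsilon\rangle}$ is regular.

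**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. For any initial law, $\bar\rho_n$ $(n\ge1)$ and $\rho_t$ $(t>0)$ are positive and smooth. For all $k\ge1$ and $x\in\mathbb R^d$,*
$$|\nabla^k\log\bar\rho_n(x)|\le C_k\big(T_n^{-1}+\langle x\rangle^r\big)^{k/\alpha},\qquad|\nabla^k\log\rho_t(x)|\le C_k\big(t^{-1}+\langle x\rangle^r\big)^{k/\alpha},$$
*where $C_k$ does not depend on the initial law. If the initial law is regular, the terms $T_n^{-1}$ and $t^{-1}$ may be dropped, with $C_k$ then depending on that law.*

Before the proof we give two lemmas. The first extracts from $\nu$ a part that is smooth at a prescribed length scale.

**Lemma 3.1.** *For each $\ell\in(0,1]$ there is a decomposition $\nu=\mu_\ell+\nu_\ell$ into even nonnegative functions with the following properties. The function $\mu_\ell$ is supported in $B_\ell$, and $\int|z|^2\mu_\ell\le C\ell^{2-\alpha}$. The function $\nu_\ell$ is smooth, and*
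$$\nu_\ell\asymp\nu\wedge\ell^{-d-\alpha},\qquad\int\nu_\ell\le C\ell^{-\alpha},\qquad|\nabla^k\nu_\ell(z)|\le\Theta_k\big(\ell\vee(|z|\wedge1)\big)^{-k}\nu_\ell(z).$$
*All constants are independent of $\ell$.*

*Proof.* Choose $c$ with $\nu\ge c|z|^{-d-\alpha}$ on $B_1$, and set
$$\nu_\ell(z)=\big(1-\chi(z/\ell)\big)\nu(z)+c\,\ell^{-d-\alpha}\chi(z/\ell).$$
Then $\nu_\ell\le\nu$, with equality outside $B_\ell$. On $B_\ell$ we have $\nu_\ell\asymp\ell^{-d-\alpha}$ and $|\nabla^k\nu_\ell|\le C_k\ell^{-d-\alpha-k}$. The claims follow from Assumption 2.1. ∎

The second lemma shows that a large value of $|\nabla^kf|/f$ is damped at a rate that grows with the value itself.

**Lemma 3.2.** *Given $k\ge1$ and $\Gamma\ge1$, there are $\ell_0\in(0,1]$ and $c>0$ with the following property. Let $f$ be regular, and let $Q>0$ be smooth with*
$$|\nabla Q|+|\nabla^2Q|\le\Gamma Q,\qquad|\nabla^kf|\le Qf\qquad\text{on }\mathbb R^d.$$
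*Suppose $\mathbf e\cdot\nabla^kf(x)=Q(x)f(x)$ for a point $x$ and a unit tensor $\mathbf e$. Define $\ell$ by $Q(x)=2\Theta_k\ell^{-k}$. If $\ell\le\ell_0$ and $|\nabla\log f|\le\Gamma/\ell$ on $x+B_\ell$, then*
$$\mathbf e\cdot\nabla^k\mathcal Af(x)-Q(x)\mathcal Af(x)\le-c\,\ell^{-\alpha}Q(x)f(x).$$

*Proof.* The function $\Xi(z)=\mathbf e\cdot\nabla^kf(x+z)-Q(x)f(x+z)$ vanishes at $z=0$. Hence the left-hand side equals $\mathrm{p.v.}\int\Xi\,\nu$. For $|z|\le\ell$,
$$\Xi(z)\le\big(Q(x+z)-Q(x)\big)f(x+z)\le f(x)\nabla Q(x)\cdot z+C\ell^{-1}|z|^2Q(x)f(x).$$
Since $\mu_\ell$ is even, this gives $\mathrm{p.v.}\int\Xi\,\mu_\ell\le C\ell^{1-\alpha}Q(x)f(x)$.

In the other part we move the $k$ derivatives onto $\nu_\ell$:
$$\int\Xi\,\nu_\ell\le\big(\Theta_k\ell^{-k}-Q(x)\big)\int f(x+z)\nu_\ell(z)\,dz=-\frac{Q(x)}2\int f(x+z)\nu_\ell(z)\,dz.$$
On $B_\ell$ we have $f(x+z)\ge e^{-\Gamma}f(x)$ and $\nu_\ell\ge c\ell^{-d-\alpha}$. So the last integral is at least $c\ell^{-\alpha}f(x)$. For small $\ell$ the second part dominates the first. ∎

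The scheme alternates a push-forward with the semigroup $S_u$. We next show that the damping during the second stage compensates for the growth during the first.

**Proposition 3.1.** *Let $f_0$ be a probability measure and let $F_0,F_1,\dots$ be admissible. Set $f_{n,u}=S_uF_{n\#}f_n$ for $0\le u\le h$, and $f_{n+1}=f_{n,h}$. Whenever $T_n+u>0$,*
$$|\nabla^kf_{n,u}|\le C_k\big((T_n+u)^{-1}+\langle x\rangle^r\big)^{k/\alpha}f_{n,u},$$
*with $C_k$ independent of $f_0$. If $f_0$ is regular, the bound holds for all $n,u$ without the term $(T_n+u)^{-1}$, with $C_k$ depending on $f_0$.*

*Proof.* **Step 1: The barrier.** Suppose first that $f_0$ is regular, and fix the highest order of derivatives to be estimated. Let $\delta>0$ be so small that $|\nabla^jf_0|\le\delta^{-j/\alpha}f_0$ up to that order. Put
$$\omega(t,x)=(t+\delta)^{-1}+\langle x\rangle^r+\delta\langle x\rangle .$$
Then $\omega\ge1\vee a_h$, $\partial_t\omega\ge-\omega^2$ and $|\nabla^j\omega|\le C\langle x\rangle^{-j}\omega$ for $j=1,2$. By induction on $k$, we choose constants $1=A_0\le A_1\le\cdots$, independent of $\delta$, $h$ and $f_0$, such that
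$$|\nabla^kf_n|\le A_k\,\omega(T_n,\cdot)^{k/\alpha}f_n\qquad\text{for all }n. \tag{3.1}$$

The bound holds for $n=0$. Assume it for all lower orders, and for order $k$ at step $n$. For $y=F_n(x)$ we have $\omega(T_n,x)\le(1+Cha_h(y))\,\omega(T_n,y)$. Lemma 2.1 therefore gives the strict inequality $|\nabla^kf_{n,0}|<Q(0,\cdot)f_{n,0}$, where
$$Q(u,x)=A_k\,\omega(T_n+u,x)^{k/\alpha}\exp\big(K_k(h-u)a_h(x)\big).$$
The constant $K_k$ does not depend on the $A_j$, because $A_j\le A_k$ and $\omega\ge1$. By (2.2), $|\nabla Q|+|\nabla^2Q|\le\Gamma_0Q$, with $\Gamma_0$ also independent of the $A_j$.

**Step 2: The barrier is never reached.** We claim that, for large $A_k$,
$$|\nabla^kf_{n,u}|<Q(u,\cdot)f_{n,u}\qquad\text{for all }u\in[0,h]. \tag{3.2}$$
The ratio $|\nabla^kf_{n,u}|/f_{n,u}$ is bounded on $[0,h]\times\mathbb R^d$, while $Q\to\infty$ as $|x|\to\infty$. So if (3.2) fails, there is a first time $u>0$ at which equality holds at some point $x$. Let $\mathbf e$ be the direction of $\nabla^kf_{n,u}(x)$. Taking the left derivative in $u$ gives, at $(u,x)$,
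$$\mathbf e\cdot\nabla^k\mathcal Af_{n,u}-Q\,\mathcal Af_{n,u}\ge(\partial_uQ)f_{n,u}\ge-(k/\alpha+K_k)\,\omega\,Qf_{n,u}. \tag{3.3}$$

Define $\ell$ as in Lemma 3.2. Then $\ell^{-\alpha}\ge(A_k/2\Theta_k)^{\alpha/k}\omega$, so $\ell$ is small when $A_k$ is large. We check the gradient condition of that lemma on $x+B_\ell$.

- If $k=1$, then $|\nabla\log f_{n,u}|\le Q(u,\cdot)\le2\Theta_1e^{\Gamma_0}/\ell$ there.
- If $k\ge2$, then (3.2) for order one gives $|\nabla\log f_{n,u}|\le CA_1\omega(T_n+u,x)^{1/\alpha}$ there. This is at most $1/\ell$ for large $A_k$.

Thus Lemma 3.2 applies with $\Gamma$ independent of $A_k$. It bounds the left-hand side of (3.3) by $-c(A_k/2\Theta_k)^{\alpha/k}\omega\,Qf_{n,u}$. For large $A_k$ this is a contradiction.

Taking $u=h$ in (3.2) gives (3.1) at step $n+1$. Since $ha_h\le C$, letting $\delta\to0$ in (3.2) proves the first bound for regular $f_0$. For the second bound, omit $(t+\delta)^{-1}$ from $\omega$ and require also that $A_k\ge\sup|\nabla^kf_0|/f_0$.

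**Step 3: General initial laws.** Approximate $f_0$ weakly by regular densities. The corresponding $f_{n,u}$ converge weakly. Probability densities that satisfy the stated bounds are locally uniformly bounded, together with all their derivatives. Hence the convergence holds in $C^\infty_{\rm loc}$, and the bounds pass to the limit. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.1 for each fixed sequence of batches. Its inequalities are preserved under averaging, so they hold for $\bar\rho_n$. The inequality for $k=1$ forces $\bar\rho_n>0$. The chain rule then gives the bounds on $\nabla^k\log\bar\rho_n$.

For $\rho_t$, take $b^\xi=b$ and $h=t/n$. For a fixed path of $L$, the sequence $\bar X_i-L_{T_i}$ is the tamed Euler method for $\dot z=b(z+L_s)$. This vector field is locally Lipschitz in $z$ and càdlàg in $s$, and the taming is eventually inactive on every compact set. Hence $\bar X_n\to X_t$ almost surely. We pass to the limit as in Step 3. ∎

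## 4 A sharp relative entropy bound for the modified tamed scheme

The relative entropy is $\mathcal H(f|g)=\int f\log(f/g)$. The size of the batch error enters through one more exponent.

**Assumption 4.1.** There is a real number $r_1\le1+r$ such that $|\nabla^k(b^\xi-b)|\le C\langle x\rangle^{r_1}$ for $k=0,1,2$, uniformly in $\xi$.

Assumption 2.2 already implies this with $r_1=1+r$. Define
$$m=\max\Big\{1+r+\frac r\alpha,\ 2r_1-r+\frac{2r}\alpha\Big\}.$$
Without random batches, $r_1$ is arbitrary and we take $m=1+r+r/\alpha$.

**Theorem 4.1.** *Suppose Assumptions 2.1, 2.2 and 4.1 hold. Let $0<\gamma\le2$ with $\gamma<p/m$, and let $\bar X_0$ have finite moments of all orders below $p$.*

*(i) If $X_0$ and $\bar X_0$ have the same regular law, then*
$$\sup_{n\ge0}\mathcal H(\bar\rho_n|\rho_{T_n})\le Ch^\gamma .$$

*(ii) Equation (1.1) has a unique invariant law $\pi$. With no regularity assumption on $\bar X_0$,*
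$$\mathcal H(\bar\rho_n|\pi)\le C\big(e^{-cT_n}+h^\gamma\big)\qquad\text{for }T_n\ge1.$$

*In particular, one may take $\gamma=2$ when $p>2m$.*

**Overview of the proof.** We interpolate the scheme so that it solves the Fokker–Planck equation of (1.1), on a large ball, up to a source $\nabla\cdot J$. In the Brownian case one moves this divergence onto the log-likelihood ratio. Here we bound $\nabla\cdot J$ itself, using Section 3. We then differentiate a weighted entropy that is cut off at a radius slightly below $h^{-1/m}$. The weight and the entropy dissipation absorb the source inside the ball, and moment bounds control the outside.

### 4.1 Auxiliary results

We begin with moment bounds, which are proved in Appendix A. The gain of $r$ moments for the exact solution is the tail-improving effect studied in [3].

**Lemma 4.1.** *Let $0<q<p$, and suppose $X_0$ and $\bar X_0$ have finite $q$-th moments. Then:*

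*(a) $\mathcal L\langle x\rangle^q\le C-c\langle x\rangle^{q+r}$, and $\mathbb E[\langle L_u\rangle^q;\,|L_u|>1]\le Cu$ for $u\le1$.*

*(b) $\mathbb E\langle X_t\rangle^q+\int_t^{t+1}\mathbb E\langle X_s\rangle^{q+r}ds\le C$ for all $t$, and $\mathbb P(\sup_{s\le1}|X_s|\ge K)\le CK^{-q}$.*

*(c) $\mathbb E\langle\bar X_n\rangle^q+h\sum_{T_n\le T_i\le T_n+1}\mathbb E\big[a_h(\bar X_i)\langle\bar X_i\rangle^q\big]\le C$ for all $n$.*

The solution of (1.1) depends continuously on its starting point. So (b) and the Krylov–Bogoliubov argument give an invariant law $\pi$ with finite moments of all orders below $p+r$. By Theorem 3.1 every invariant law has a positive density, so $\pi$ is unique.

We treat both parts of the theorem together. In part (ii) we take $\rho_t\equiv\pi$ and restart the clock at the first grid time $T_n\ge1$.

For $\eta\in(0,1)$, let $\kappa=\eta$ if $p<\infty$ and $\kappa=m$ if $p=\infty$. Fix $\eta$ so small that $q:=\gamma m+3\eta+\kappa<p$. Put
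$$R=h^{-1/(m+\eta)},\qquad[x]=\langle x\rangle\wedge R,\qquad\ell(x)=[x]^{-r/\alpha}.$$
Then $[x+z]\le[x]+[z]$. Since $\gamma\le2$, we also have
$$h[x]^m\le R^{-\eta},\qquad h^2[x]^{2m+\eta}\le h^\gamma\langle x\rangle^q. \tag{4.1}$$
Because $r/m<2/3\le\theta$, the taming is inactive on $B_{4R}$, and $[x]^r\le Ca_h(x)$.

Next we define the interpolation. Let $\zeta=\chi(\cdot/4R)$, $\tilde b^\xi=\zeta b^\xi$ and $\tilde b=\zeta b$. The maps
$$F^\xi_s=\mathrm{id}+s\,\tilde b^\xi+h(1-\zeta)b^{\xi,h},\qquad0\le s\le h,$$
are admissible. For $t=T_n+s$ with $0<s\le h$, and for $0\le u\le s$, set
$$Y_u=F_s^{\xi_n}(\bar X_n)+L_{T_n+u}-L_{T_n}.$$
Let $g_u=S_ug_0$ be the density of $Y_u$, and let $\hat\rho_t=g_s$ and $\hat\rho_0=\bar\rho_0$. Then $\hat\rho_{T_n}=\bar\rho_n$. Since $F^\xi_0$ is the identity on $B_{2R}$, the function $\hat\rho_t$ is continuous in $t$ on that ball.

By Section 3, each of the densities $f=\bar\rho_n,\,g_u,\,\rho_t$ satisfies
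$$|\nabla^kf|\le C_k\langle x\rangle^{kr/\alpha}f. \tag{4.2}$$
Their $q$-th moments are bounded, so they form a tight family. Moreover, $\mathbb E\big([L_u]^r\langle L_u\rangle^q\big)\le C(1+hR^r)\le C$ by Lemma 4.1(a). Hence
$$\int[x]^r\langle x\rangle^q(g_u+\rho_t)\,dx\le CM(t),\qquad\sup_{t\ge0}\int_t^{t+1}M\le C, \tag{4.3}$$
where
$$M(t)=\mathbb E\big[a_h(\bar X_n)\langle\bar X_n\rangle^q\big]+\mathbb E\langle X_t\rangle^{q+r}+h^{-1}\log_+(h/t).$$

By (4.2) and weak continuity, $t\mapsto\rho_t$ is continuous in $C^2_{\rm loc}$ and in $L^1$. The Fokker–Planck equation $\partial_t\rho=\mathcal A\rho-\nabla\cdot(b\rho)$ therefore holds pointwise. Between grid times, differentiating $\hat\rho_t=S_s\mathbb E_\xi F^\xi_{s\#}\bar\rho_n$ gives
$$\partial_t\hat\rho=\mathcal A\hat\rho-\nabla\cdot(\tilde b\hat\rho)+\nabla\cdot J,\qquad J=\tilde b\,S_sg_0-S_s\mathbb E_\xi F^\xi_{s\#}(\tilde b^\xi\bar\rho_n). \tag{4.4}$$

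**Lemma 4.2.** *The function $\Lambda=\log(\hat\rho_t/\rho_t)$ satisfies*
$$|\log\hat\rho_t|+|\log\rho_t|\le C\langle x\rangle^m,\qquad\Lambda\le C\langle x\rangle^\kappa+\log_+(1/t).$$
*If $\rho_t\equiv\pi$, the last term may be omitted.*

*Proof.* A probability density satisfying (4.2) varies by a bounded factor on the ball of radius $\langle x\rangle^{-r/\alpha}$ about $x$. It is therefore at most $C\langle x\rangle^{dr/\alpha}$. By tightness it is at least $c$ somewhere in a fixed ball. Integrating (4.2) from that point gives the first claim, since $1+r/\alpha\le m$. This also settles the case $p=\infty$.

Let $p<\infty$. Split $\mathcal A$ by Lemma 3.1 with $\ell=\langle x\rangle^{-r/\alpha}$. Using (4.2), then tightness and $\nu_\ell\ge c\langle z\rangle^{-d-p}$, we obtain
$$(\partial_t+b\cdot\nabla)\rho\ge-C\langle x\rangle^r\rho+\nu_\ell*\rho\ge-C\langle x\rangle^r\rho+c\langle x\rangle^{-d-p}.$$
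Integrate along the characteristic ending at $(t,x)$ over a time $t\wedge c\langle x\rangle^{-r}$. Along it, $\langle\cdot\rangle$ stays comparable to $\langle x\rangle$. This yields $\rho_t(x)\ge c(t\wedge1)\langle x\rangle^{-d-p-r}$. Together with the upper bound on $\hat\rho_t$, it proves the second claim. For $\pi$, use the lower bound at $t=1$. ∎

To state the bound on the source, put
$$\varepsilon(x,z)=h\big([x]+[z]\big)^m,\qquad N(x,dz)=[x]^r\delta_0(dz)+\nu_{\ell(x)}(z)\,dz .$$
Lemma 3.1 gives $N(x',\cdot)\le CN(x,\cdot)$ for $|x-x'|\le1$. With (4.1), it also gives
$$\int\big([x]+[z]\big)^\eta N(x,dz)\le C[x]^{r+\eta},\qquad h^2\!\int\big([x]+[z]\big)^{2m+\eta}N(x,dz)\le Ch^\gamma[x]^r\langle x\rangle^q. \tag{4.5}$$

**Lemma 4.3.** *For every Borel function $\varphi\ge0$,*
$$\int\varphi\,|\nabla\cdot J|\le C\sup_{0\le u\le s}\mathbb E\int\varepsilon(Y_u,z)\,\varphi(Y_s+z)\,N(Y_u,dz).$$

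*Proof.* Write $f=\bar\rho_n$ and $F^\xi=F^\xi_s$. Differentiating $S_{s-u}(\tilde bg_u)$ in $u$ gives
$$J=S_sj+\int_0^sS_{s-u}\mathcal C_u\,du,\qquad j=\mathbb E_\xi\big[\tilde bF^\xi_\#f-F^\xi_\#(\tilde b^\xi f)\big],\quad\mathcal C_u=\tilde b\,\mathcal Ag_u-\mathcal A(\tilde bg_u).$$
The semigroup is positive and symmetric, and it commutes with derivatives. It therefore suffices to prove
$$|\nabla\cdot j|(y)\le Ch[y]^{m+r}g_0(y), \tag{4.6}$$
$$|\nabla\cdot\mathcal C_u|(y)\le C[y]^{m+r}g_u(y)+C\int\big([x]+[y-x]\big)^m\nu_{\ell(x)}(y-x)\,g_u(x)\,dx. \tag{4.7}$$

*Proof of (4.6).* Let $\bar F=\mathbb E_\xi F^\xi$. Since $\mathbb E_\xi\tilde b^\xi=\tilde b$,
$$j=\mathbb E_\xi\Big[\big(\tilde b^\xi-\tilde b^\xi\circ(F^\xi)^{-1}\big)F^\xi_\#f\Big]+\mathbb E_\xi\Big[(\tilde b-\tilde b^\xi)\big(F^\xi_\#f-\bar F_\#f\big)\Big].$$
Both terms vanish outside $B_{5R}$, so let $y\in B_{5R}$. The maps $F_\lambda=\bar F+\lambda(F^\xi-\bar F)$, $0\le\lambda\le1$, are admissible. By (4.1), $|F_\lambda^{-1}(y)-y|\le Ch[y]^{1+r}\le C\ell(y)$. Then (4.2) gives $f(F_\lambda^{-1}(y))\asymp f(y)\asymp g_0(y)$.

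The difference $\tilde b^\xi-\tilde b^\xi\circ(F^\xi)^{-1}$ and its gradient are $O(h[y]^{1+2r})$. So the first term has divergence $O(h[y]^{1+2r+r/\alpha}g_0)$. For the second term we use
$$F^\xi_\#f-\bar F_\#f=-\int_0^1\nabla\cdot F_{\lambda\#}\big((F^\xi-\bar F)f\big)\,d\lambda .$$
The map $F^\xi-\bar F$ and its first two derivatives are $O(h[y]^{r_1})$. So the second term has divergence $O(h[y]^{2r_1+2r/\alpha}g_0)$. Both exponents are at most $m+r$.

*Proof of (4.7).* We have
$$\mathcal C_u(y)=\mathrm{p.v.}\!\int\big(\tilde b(y)-\tilde b(y+z)\big)g_u(y+z)\,\nu(z)\,dz.$$
Fix $y$ and split $\nu=\mu_\ell+\nu_\ell$ with $\ell=\ell(y)$. We keep $\ell$ fixed when differentiating.

The part with $\mu_\ell$ contributes only if $y\in B_{5R}$. The divergence of its integrand is
$$\big(\nabla\cdot\tilde b(y)-\nabla\cdot\tilde b(y+z)\big)g_u(y+z)+\big(\tilde b(y)-\tilde b(y+z)\big)\cdot\nabla g_u(y+z).$$
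By (4.2), for $|z|\le\ell$ this is a linear function of $z$ plus $O([y]^r\ell^{-2}|z|^2g_u(y))$. Its integral against $\mu_\ell$ is thus $O([y]^{2r}g_u(y))$.

The part with $\nu_\ell$ has divergence
$$\int\Big(\nabla\cdot\tilde b(y)\,\nu_\ell(y-x)+\big(\tilde b(y)-\tilde b(x)\big)\cdot\nabla\nu_\ell(y-x)\Big)g_u(x)\,dx.$$
Here $|\tilde b(y)-\tilde b(x)|\le C([x]+[y])^{1+r}(|x-y|\wedge1)$, and Lemma 3.1 bounds $\nabla\nu_\ell$. Finally, $\nu_{\ell(y)}(y-x)\le C\nu_{\ell(x)}(y-x)$. Indeed, the two kernels agree if $|x-y|\ge1$, and $\ell(x)\asymp\ell(y)$ otherwise. This proves (4.7). ∎

### 4.2 Relative entropy error bound

*Proof of Theorem 4.1.*

**Step 1: Differentiate a weighted entropy.** Let $\phi(a)=e^a-1-a$ and
$$\Psi=\hat\rho\Lambda-\hat\rho+\rho=\hat\rho\,\phi(-\Lambda).$$
Then $\int\Psi=\mathcal H(\hat\rho_t|\rho_t)$, which is finite by Lemma 4.2, and
$$\big(\sqrt{\hat\rho}-\sqrt\rho\big)^2\le\Psi\le(\hat\rho-\rho)^2/\rho. \tag{4.8}$$
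For a constant $A\ge1$ to be chosen, put $V=(A+\langle x\rangle^\eta)\chi(x/R)$ and
$$H=\int V\Psi,\qquad\mathcal E=\int[x]^{r+\eta}\Psi,\qquad\mathcal T=R^{r+\eta}\int_{|x|\ge R/2}\Psi.$$
The function $H$ is continuous in $t$.

We have $\partial_t\Psi=\Lambda\partial_t\hat\rho+(1-e^\Lambda)\partial_t\rho$. On the support of $V$, where $\tilde b=b$, the transport terms combine to $-\nabla\cdot(b\Psi)$. For the jump terms we use the identity
$$\Lambda(y)\hat\rho(x)+\big(1-e^{\Lambda(y)}\big)\rho(x)=\Psi(x)-\hat\rho(x)\,\phi\big(\Lambda(y)-\Lambda(x)\big).$$
Between grid times, (4.4) therefore gives
$$H'=\int\Psi\,\mathcal LV-\mathcal D+\int V\Lambda\,\nabla\cdot J, \tag{4.9}$$
where
$$\mathcal D=\iint V(y)\,\hat\rho(x)\,\phi\big(\Lambda(y)-\Lambda(x)\big)\,\nu(y-x)\,dx\,dy.$$

**Step 2: Estimate the first term.** On $B_{R/2}$ we have $V=A+\langle x\rangle^\eta$, and $V\le A+\langle x\rangle^\eta$ everywhere. Hence $\mathcal LV\le\mathcal L\langle x\rangle^\eta$ on that ball. Outside it, $|\mathcal LV|\le CR^{r+\eta}$. By Lemma 4.1(a), there are $c_0,C_0,K_0$, independent of $A$, with
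$$\int\Psi\,\mathcal LV\le-3c_0\mathcal E+C_0\int_{B_{K_0}}\Psi+C\mathcal T.$$

Take $K\ge K_0$ with $\rho_t(B_K)\ge1/2$ for all $t$. By (4.8) and the formula for a variance,
$$\int_{B_K}\Psi\le\int_{B_K}(e^\Lambda-1)^2\rho\le\iint_{B_K^2}\big(e^{\Lambda(x)}-e^{\Lambda(y)}\big)^2\rho(x)\rho(y)\,dx\,dy+2\big(\hat\rho(B_K)-\rho(B_K)\big)^2.$$
On $B_K$ both densities are bounded above and below, and $\nu$ is bounded below on $B_{2K}$. So the double integral is at most $C_K\mathcal D/A$ once $R\ge2K$.

In the last term we may replace $B_K$ by its complement. By the Cauchy–Schwarz inequality and (4.8), that term is at most $4(\hat\rho+\rho)(B_K^c)\int\Psi$. Using tightness, choose first $K$ and then $A$ large. We obtain
$$\int\Psi\,\mathcal LV\le-2c_0\mathcal E+\tfrac12\mathcal D+C\mathcal T. \tag{4.10}$$
From now on $A$ is fixed, so $V\le C[x]^\eta$ and $H\le C\mathcal E$.

**Step 3: Estimate the source term.** Apply Lemma 4.3 with $\varphi=V|\Lambda|$, and fix $u$. The increment $\Delta=Y_s-Y_u$ is independent of $Y_u$. We split the expectation according to the size of $\Delta$.

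Consider first $|\Delta|>1$. Lemma 4.2 gives $V|\Lambda|(y)\le C[y]^{m+\eta}$. By (4.1), (4.5) and Lemma 4.1(a), this event contributes at most
$$\begin{aligned}&Ch\,\mathbb E\Big[\mathbf 1_{\{|\Delta|>1\}}\int\big([Y_u]+[z]+[\Delta]\big)^{2m+\eta}N(Y_u,dz)\Big]\\&\qquad\le Ch^{\gamma-1}\,\mathbb E\Big[\mathbf 1_{\{|\Delta|>1\}}[Y_u]^r\big(\langle Y_u\rangle^q+\langle\Delta\rangle^q\big)\Big]\le Ch^\gamma M(t).\end{aligned}$$

On the event $|\Delta|\le1$, we may replace $Y_u$ by $Y_s$ in $\varepsilon$ and $N$ at the cost of a constant. This event thus contributes at most
$$C\iint\varepsilon(x,z)V(x+z)\Big(|\Lambda(x+z)-\Lambda(x)|+|\Lambda(x)|\Big)N(x,dz)\,\hat\rho(x)\,dx. \tag{4.11}$$
Since $\phi(a)\ge\frac13(a^2\wedge|a|)$, we have
$$\beta|a|\le\delta\,\phi(a)+\beta^2/\delta\qquad\text{for }0\le\beta\le\delta/3.$$
Use this with $\beta=C\varepsilon(x,z)$, which tends to zero uniformly by (4.1). Take first $a=\Lambda(x+z)-\Lambda(x)$ and then $a=-\Lambda(x)$. By $\nu_\ell\le\nu$, (4.3) and (4.5), the expression (4.11) is at most
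$$\delta\mathcal D+C\delta\mathcal E+C\delta^{-1}h^\gamma M(t).$$
Fixing a small $\delta$, we conclude that
$$\int V\Lambda\,\nabla\cdot J\le\tfrac12\mathcal D+c_0\mathcal E+Ch^\gamma M(t). \tag{4.12}$$

**Step 4: Estimate the tail.** Since $\log(1/h)\le CR^\kappa$, Lemma 4.2 gives
$$\Psi\le C\langle x\rangle^\kappa(\hat\rho+\rho)+\hat\rho\log_+(h/t)\qquad\text{for }|x|\ge R/2. \tag{4.13}$$
By the choice of $q$, we have $R^{\eta+\kappa-q}\le h^\gamma$. Also $R^r\le1/h$. Hence (4.3) and Markov's inequality give $\mathcal T\le Ch^\gamma M(t)$.

**Step 5: Conclusion.** Combining (4.9), (4.10) and (4.12) with Step 4, we get $H'\le-cH+Ch^\gamma M(t)$. Grönwall's inequality and (4.3) yield
$$H(t)\le e^{-ct}H(0)+Ch^\gamma.$$
In part (i), $H(0)=0$. In part (ii), $H(0)\le C$ by Lemma 4.2.

The logarithmic term in (4.13) is absent at positive grid times, and at all times in part (ii). The $q$-th moment bounds then give $\int_{|x|\ge R/2}\Psi\le CR^{\kappa-q}\le Ch^\gamma$. Since $V\ge1$ on $B_{R/2}$, both claims follow. ∎

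## 5 Optimality of the rate

In this section $r>0$ and $p<\infty$, and there are no batches, so $m=1+r+r/\alpha$. By (4.8), any two laws satisfy
$$\mathcal H(\mu|\mu')\ge\big(\sqrt{\mu(\Sigma)}-\sqrt{\mu'(\Sigma)}\big)^2\qquad\text{for every Borel set }\Sigma. \tag{5.1}$$

### 5.1 The worst-case order

**Theorem 5.1.** *Fix $\alpha\in(0,2)$, $r>0$, $p<\infty$ and $\gamma>p/m$. Let $d$ be large enough in terms of these numbers, and let $\nu$ be any radial function satisfying Assumption 2.1. There is a drift satisfying Assumption 2.2 such that, for $\bar\rho_0=\rho_0\propto e^{-\langle x\rangle}$,*
$$\limsup_{h\to0}\ h^{-\gamma}\max_{1/2\le T_n\le1}\mathcal H(\bar\rho_n|\rho_{T_n})=\infty.$$
*The same holds with the total variation distance in place of $\mathcal H$.*

So for $p\le2m$, the supremum of the orders that hold for all drifts and dimensions is $p/m$.

The drift will collect the particles that have made a very large jump into a thin beam. A bend shifts the numerical beam by an amount proportional to $h$, and an unstable region magnifies the shift. Different step sizes then send the beam into disjoint sets. The exact law does not have enough mass to match all of them.

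Choose $\epsilon\in(0,1/10)$ and then $\eta>0$ so small that
$$p_*:=p(1+\eta)+\epsilon r<\gamma\Big(m-\frac\epsilon2\Big),\qquad(p+4)\eta<\frac\epsilon2,\qquad\eta<\min\Big\{p,\,r,\,\frac1{2r},\,\frac{\epsilon r}{2\alpha}\Big\}. \tag{5.2}$$
Let $d$ satisfy $(d-4)\epsilon r/(2\alpha)>p_*+r+1$. Write $x=(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$.

Let $\varrho$ be a smooth function with $\langle x\rangle/3\le\varrho\le\langle x\rangle$ and $|\nabla^k\varrho|\le C_k\langle x\rangle^{1-k}$, such that $\varrho=u$ on $\{u\ge2,\ |(v,y)|\le u\}$. Take $R_1$ large and $R_{j+1}=\exp\exp R_j$. Choose smooth functions on $(0,\infty)$, with $k$-th derivatives $O(s^{-k})$, as follows.

- The function $\lambda_-$ takes values in $[0,\bar\lambda]$, where $\bar\lambda=2+(2+r/\alpha)/\eta$. It is supported in $\bigcup_j[4R_j,2R_j^2]$ and equals $\bar\lambda$ on each $[5R_j,R_j^2]$.
- The function $\lambda_+$ takes values in $[0,2r/\alpha]$. It is supported in $\bigcup_j[\sqrt{R_j},R_j/4]$ and equals $2r/\alpha$ on each $[2\sqrt{R_j},R_j/8]$.
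- The function $\beta$ is $\beta(s)=\sum_j\Phi'(s/R_j)$. Here $\Phi\in C_c^\infty(1,2)$ is nonzero, $|\Phi'|\le1$ and $0\le\Phi\le c_1/2$, for a small constant $c_1$.

With $\lambda_\pm$ and $\beta$ evaluated at $\varrho(x)$, define
$$b(x)=\varrho^r\Big(-u,\ \ -v+\chi\Big(\frac v{2c_1\varrho}\Big)\big\{(1+\lambda_+-\lambda_-)v+\varrho\beta\big\},\ \ -y+\chi\Big(\frac y{2c_1\varrho}\Big)(1-\lambda_-)y\Big).$$
Then $|\nabla^kb|\le C_k\langle x\rangle^{1+r-k}$. Also $x\cdot b\le\varrho^r(-|x|^2+Cc_1\varrho^2)$, with $C$ depending only on $r/\alpha$. So Assumption 2.2 holds for small $c_1$. In the cone $\mathcal K=\{u\ge2,\ |(v,y)|\le c_1u\}$,
$$b(x)=u^r\big(-u,\ (\lambda_+(u)-\lambda_-(u))v+u\beta(u),\ -\lambda_-(u)y\big). \tag{5.3}$$

From now on $R=R_j$ with $j$ large, constants do not depend on $j$, and $\delta=R^{-\epsilon r/(2\alpha)}$. The next lemma locates the numerical beam. It is proved in Appendix B.

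**Lemma 5.1.** *There are a constant $c_2>0$ and a number $c_R\asymp1$, independent of $h$ and $n$, with the following property. Set*
$$\Sigma=\{|x|\ge c_2R^\epsilon,\ |y|\le\delta\},\qquad\Sigma_h=\Sigma\cap\{|v-c_RhR^m|\le R^{2\eta}\}.$$
*If $R^{\epsilon/2}\le hR^m\le2R^{\epsilon/2}$ and $T_n\in[1/2,1]$, then $\bar\rho_n(\Sigma_h)\ge cR^{-p_*}$.*

**Lemma 5.2.** *There is $t\in[1/2,1]$ with $\rho_t(\Sigma)\le CR^{-p_*+(p+2)\eta}$.*

*Proof.* Let $T^*=\inf\{t:|X_t|\ge R\}$. We treat the times before and after $T^*$ separately.

The function $\varphi=(|y|^2+\delta^2)^{-(d-4)/2}$ is bounded and superharmonic. Since $\nu$ is radial, $\mathcal A\varphi\le0$. In $B_R$, the $y$-component of $b$ vanishes when $|y|\le1$ and $\varrho\ge2R_{j-1}^2$. Everywhere, it is $O(\varrho^r|y|)$. Thus
$$\mathcal L\varphi\le CR_{j-1}^{2r}\varphi+CR^r\qquad\text{in }B_R.$$
We have $\mathbb E\varphi(X_0)\le\int|y|^{4-d}\rho_0<\infty$ and $R_{j-1}=\log\log R$. Dynkin's formula therefore gives $\mathbb E[\varphi(X_t);\,T^*>t]\le R^{r+1}$ for $t\le1$. By the choice of $d$,
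$$\mathbb P(X_t\in\Sigma,\ T^*>t)\le C\delta^{d-4}R^{r+1}\le R^{-p_*}.$$

Next, the bounded function $\langle x\rangle^{-\eta}$ satisfies $\mathcal L\langle x\rangle^{-\eta}\ge c\langle x\rangle^{r-\eta}-C$. Hence $\mathbb E_x\int_0^1\langle X_t\rangle^{r-\eta}dt\le C$, uniformly in the starting point $x$. The strong Markov property and Lemma 4.1(b) give
$$\int_0^1\mathbb P(X_t\in\Sigma,\ T^*\le t)\,dt\le CR^{-\epsilon(r-\eta)}\,\mathbb P(T^*\le1)\le CR^{-\epsilon(r-\eta)-(p-\eta)}.$$
The last exponent is at most $-p_*+(p+2)\eta$. The claim follows by averaging over $t\in[1/2,1]$. ∎

*Proof of Theorem 5.1.* Take $t$ from Lemma 5.2, and consider the step sizes $h=t/n$ allowed in Lemma 5.1. The numbers $c_RhR^m$ sweep an interval of length $\asymp R^{\epsilon/2}$, in increments $O(h^2R^m)=o(1)$. So at least $cR^{\epsilon/2-2\eta}$ of the sets $\Sigma_h$ are pairwise disjoint. By (5.2), one of them satisfies
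$$\rho_t(\Sigma_h)\le CR^{-p_*+(p+4)\eta-\epsilon/2}=o(R^{-p_*}).$$
For this $h$, Lemma 5.1 and (5.1) show that the relative entropy and the total variation distance at time $t$ are at least $cR^{-p_*}$. Finally, $h^{-\gamma}R^{-p_*}\ge cR^{\gamma(m-\epsilon/2)-p_*}$, which tends to infinity with $j$. ∎

### 5.2 A barrier for every taming

The next bound is weaker. However, it holds in every dimension, for every drift satisfying Assumption 2.2, and for every scheme that adds the noise increment last.

**Proposition 5.1.** *Suppose Assumptions 2.1 and 2.2 hold with $r>0$ and $p<\infty$. Let $\mu$ be the law of $Z+L_h$, where $Z$ is any random vector independent of $L_h$. Then $\mathcal H(\mu|\pi)\ge ch^{1+p/r}$, with $c$ independent of $Z$.*

*Proof.* Let $\varphi_0$ be smooth and nondecreasing, zero on $[0,1/2]$ and constant on $[3,\infty)$, with $\varphi_0'\ge1$ on $[1,2]$. Put $\varphi(x)=\varphi_0(|x|/K)$ for large $K$. Then $\mathcal A\varphi\le CK^{-p}$ on $B_{K/4}$, and $\mathcal A\varphi\le C$ everywhere. Since $\int\mathcal L\varphi\,d\pi=0$ and $\pi$ has a finite $p$-th moment,
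$$cK^r\pi(K\le|x|\le2K)\le\int\mathcal A\varphi\,d\pi\le CK^{-p}.$$
Summing over dyadic shells gives $\pi(B_K^c)\le CK^{-p-r}$.

By the symmetry of $L_h$, we have $\mu(B_K^c)\ge\frac12\mathbb P(|L_h|>K)\ge chK^{-p}$. Now apply (5.1) to $B_K^c$, with $K=C'h^{-1/r}$ and $C'$ large. ∎

For a cubic drift and any stable noise, $1+p/r=1+\alpha/2<2$. No choice of taming or truncation, and not even the exact flow of the drift, makes such a scheme second order in relative entropy.

## 6 Conclusion and discussion

We have bounded all derivatives of the logarithmic numerical density pointwise, for superlinear drifts and pure-jump noise of any index $\alpha\in(0,2)$. These bounds give a uniform-in-time entropy estimate for the modified tamed scheme with random batches. For exact drifts, the order is two above the threshold $p=2(1+r+r/\alpha)$. Below it, the worst-case order is $p/(1+r+r/\alpha)$.

Several questions remain. We do not decide whether the endpoint $\gamma=p/m$ is attained, or whether the batch term in $m$ is optimal. Theorem 5.1 uses a non-monotone drift in high dimension. For a particular equation, such as the one-dimensional double well, our results only bound the order from both sides. The constants depend on the dimension. Finally, the noise here is additive, symmetric and nondegenerate, so the questions of [14] about degenerate noise and non-Lipschitz diffusion coefficients are not addressed.

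## Appendix A Proof of Lemma 4.1

Let $U=\langle x\rangle^q$. The ratio $U(x+z)/U(x)$ is at most $C\langle z\rangle^q$ and tends to $1$ as $|x|\to\infty$. Also $|\nabla^2U|\le C\langle x\rangle^{-2}U$. Dominated convergence gives $\mathcal AU/U\to0$, so
$$|\mathcal AU|\le\epsilon U+C_\epsilon\qquad\text{for every }\epsilon>0. \tag{A.1}$$
With Assumption 2.2(b), this proves the first part of (a). For the second part, apply Dynkin's formula for $L$ to $(1-\chi)U$. This function vanishes at the origin, and its image under $\mathcal A$ is $O(U)$.

Part (b) follows from (a) by Itô's formula, localization and Fatou's lemma. For its last claim, stop the process on leaving $B_K$.

For (c), Taylor's formula and $ha_h\le Ch^{1-\theta}$ give
$$\mathbb E_\xi U\big(x+hb^{\xi,h}(x)\big)\le U+h\tau_h\,b\cdot\nabla U+Ch^2a_h^2U\le U-cha_hU+Ch.$$
By (A.1), $S_hU\le e^{\epsilon h}(U+C_\epsilon h)$. Since $a_h$ is bounded below, a small $\epsilon$ yields
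$$\mathbb EU(\bar X_{n+1})\le\mathbb EU(\bar X_n)-ch\,\mathbb E\big[(a_hU)(\bar X_n)\big]+Ch.$$
Iterating this inequality bounds $\mathbb EU(\bar X_n)$, and summing it gives the rest of (c). ∎

## Appendix B Proof of Lemma 5.1

**Step 1: A class of trajectories.** Let $N$ be an integer with $Nh\in[R^{-\epsilon r},2R^{-\epsilon r}]$. Start from a point of
$$\mathcal Z=\{R^{1+\eta}\le u\le2R^{1+\eta},\ |(v,y)|\le c_1u/8\}.$$
Suppose that the partial sums $W_k$ of the subsequent noise increments satisfy
$$|W_k|\le\sigma_k:=R^\eta(kh+R^{-r})^{1/\alpha},\qquad0\le k\le N. \tag{B.1}$$
By (5.2), $\sigma_N=o(\delta)$. We claim that the scheme lies in $\Sigma_h$ after $N$ steps.

Let $(u_k,v_k,y_k)$ be the Euler iterates for the field (5.3). The estimates below show that they stay in $\mathcal K\cap B_{3R^{1+\eta}}$. The taming is inactive there, because $\frac23m>r+\frac23$ and $r\eta<\frac12$. So they are also the iterates of the scheme.

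We will use the following fact. If $z_{k+1}=\mu_kz_k+w_{k+1}-w_k$, with $\mu_k\in[0,1]$, $w_0=0$ and $|w_k|\le\sigma_k$, then
$$\Big|z_k-z_0\prod_{i<k}\mu_i\Big|\le2\sigma_k. \tag{B.2}$$
Indeed, $d_k=z_k-w_k-z_0\prod_{i<k}\mu_i$ satisfies $d_{k+1}=\mu_kd_k-(1-\mu_k)w_k$, so $|d_k|\le\sigma_k$.

Define $\bar u_0=u_0$ and $\bar u_{k+1}=\bar u_k-\Delta_k$, where $\Delta_k=h\bar u_k^{1+r}$. Since $hu_0^r=o(1)$, we have $\bar u_k^{-r}\asymp u_0^{-r}+kh$. Consequently,
$$\bar u_N\asymp R^\epsilon,\qquad\sigma_k\le CR^\eta(\bar u_k\wedge R)^{-r/\alpha},\qquad|u_k-\bar u_k|\le2\sigma_k.$$
The last bound follows by induction from (B.2) and the mean value theorem. Let $k_1$ and $k_2$ be the first indices with $\bar u_k\le3R$ and $\bar u_k\le R/2$, respectively.

**Step 2: Focusing.** Put $\Pi_k=\prod_{i<k}(1-h\lambda_-(u_i)u_i^r)$. While $\bar u_i\ge6R$, Bernoulli's inequality bounds the $i$-th factor by $(\bar u_{i+1}/\bar u_i)^{\bar\lambda-1}$. Thus
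$$\Pi_k\le\big((\bar u_k\vee6R)/u_0\big)^{\bar\lambda-1}.$$
It follows that $|(v_0,y_0)|\Pi_k$ is at most $c_1\bar u_k/8$ while $\bar u_k\ge6R$. Afterwards it is at most $R^{-r/\alpha}$, by the choice of $\bar\lambda$. Apply (B.2) to $y_k$ for $k\le N$ and to $v_k$ for $k\le k_1$. This gives
$$|y_N|\le3\sigma_N\le\delta,\qquad|v_{k_1}|\le CR^{\eta-r/\alpha}.$$

**Step 3: The bend.** For $k_1\le i<k_2$ we have $\lambda_\pm(u_i)=0$, and $(k_2-k_1)h\le CR^{-r}$. Replacing $u_i$ by $\bar u_i$, we find
$$v_k=\sum_{k_1\le i<k}\Phi'(\bar u_i/R)\Delta_i+O(R^{\eta-r/\alpha}),\qquad k_1\le k\le k_2.$$
Expand each difference $\Phi(\bar u_{i+1}/R)-\Phi(\bar u_i/R)$ to second order and telescope. The sum above then equals
$$-R\,\Phi(\bar u_k/R)+\frac h{2R}\sum_{k_1\le i<k}\Phi''(\bar u_i/R)\,\bar u_i^{1+r}\Delta_i+O(h^2R^{1+2r}).$$
Since $\Phi\le c_1/2$, the iterates stay in $\mathcal K$.

At $k=k_2$ the first term vanishes. The second is a Riemann sum, which differs from its integral by $O(h^2R^{1+2r})=O(R^{-r/\alpha})$. Therefore
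$$v_{k_2}=c_\Phi hR^{1+r}+O(R^{\eta-r/\alpha}),\qquad c_\Phi=\frac{r(1+r)}2\int\Phi(s)s^{r-1}ds>0.$$

**Step 4: Magnification.** For $k\ge k_2$, only $\lambda_+$ acts on $v_k$. Put $G_k=\prod_{k_2\le i<k}(1+h\lambda_+(u_i)u_i^r)$. Factors with $\bar u_i<\sqrt R/2$ equal $1$. Summing over the remaining indices, we get
$$\Big|\log G_k-\int_{\bar u_k}^R\lambda_+(s)\frac{ds}s\Big|\le C\sum_i\frac{\Delta_i^2+\sigma_i\Delta_i}{\bar u_i^2}\le C\big(hR^r+R^{-1/2}\big)\le CR^{-1/2}.$$
Hence $G_k\asymp\big(R/(\bar u_k\vee\sqrt R)\big)^{2r/\alpha}$. Moreover,
$$c_\Phi G_N=c_RR^{r/\alpha}\big(1+O(R^{-1/2})\big),\qquad c_R:=c_\Phi R^{-r/\alpha}\exp\int_{\sqrt R}^R\lambda_+(s)\frac{ds}s\asymp1.$$

Variation of constants and summation by parts give
$$\Big|\frac{v_k}{G_k}-v_{k_2}\Big|\le\frac{\sigma_k}{G_k}+\sigma_{k_2}+\sum_{k_2\le i<k}\sigma_i\Big(\frac1{G_i}-\frac1{G_{i+1}}\Big).$$
The last sum is at most $CR^{\eta-2r/\alpha}\sum_{i\ge k_2}\bar u_i^{r/\alpha-1}\Delta_i\le CR^{\eta-r/\alpha}$. It follows that $|v_k|\le CR^{\epsilon/2}=o(u_k)$ for $k_2\le k\le N$, and that
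$$v_N=c_RhR^m+O(R^\eta).$$
This proves the claim of Step 1, for a suitable $c_2$.

**Step 5: The probability of these trajectories.** For $\lambda\le1$ one has $\mathbb P(\sup_{s\le t}|L_s|>\lambda)\le Ct\lambda^{-\alpha}$. To see this, remove the jumps larger than $\lambda$ and apply Doob's inequality to the rest. Use this bound with $t=2^iR^{-r}\le4R^{-\epsilon r}$, $i\ge0$, and $\lambda=R^\eta(t/2)^{1/\alpha}$. It shows that (B.1) fails with probability $O(R^{-\alpha\eta}\log R)=o(1)$.

By Lemma 4.1(c), there is a fixed $K$ with $\mathbb P(\bar X_i\in B_K)\ge1/2$ for all $i$. From $B_K$, the scheme enters $\mathcal Z$ in one step with probability at least $chR^{-p(1+\eta)}$. It suffices to have exactly one jump larger than $1$, of suitable size and direction, while the small jumps contribute at most $1$.

For each allowed $N$, consider the event that $\bar X_{n-N-1}\in B_K$, that $\bar X_{n-N}\in\mathcal Z$, and that the subsequent noise satisfies (B.1). Its probability is at least $chR^{-p(1+\eta)}$, and on it $\bar X_n\in\Sigma_h$. These events are disjoint, because $n-N-1$ is the last visit to $B_K$ up to step $n$. There are at least $R^{-\epsilon r}/(2h)$ of them. Summing gives $\bar\rho_n(\Sigma_h)\ge cR^{-p_*}$. ∎
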